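\documentclass[12pt,reqno,a4paper]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\ol}{\overline}
\newcommand{\toP}{\overset{\mathbf{P}}{\rightarrow}}

\begin{document}

\begin{center}
{\Large\textbf{A short proof of the Gaussian approximation to the tail
product-limit process for truncated data}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

\noindent\textbf{Abstract}\medskip

\noindent Benchaira, Meraghni and Necir showed that the tail product-limit
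process of randomly right-truncated Pareto-type data is close to a Gaussian
process in a weighted supremum norm. We give a short proof of their theorem,
based on an exact integral formula for the leading term and on an inequality
for the binomial law. The proof needs no second-order condition on the
truncating distribution. It also covers the Lynden-Bell estimator, with no
further restriction on the sample fraction.\medskip

\noindent\textbf{Keywords:} Heavy tails; Product-limit estimator; Random
truncation; Tail empirical process.

\section{\textbf{Introduction}}

\noindent Consider $N$ independent copies of a pair $(\mathbf{X},\mathbf{Y})$
of independent nonnegative random variables with continuous distribution
functions (df's) $\bF$ and $\bG$. Under random right truncation, a pair is
recorded only if $\mathbf{X}\leq\mathbf{Y}$. Such data arise in astronomy,
epidemiology and insurance. We suppose that the tails $\ol{\bF}:=1-\bF$ and
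$\ol{\bG}:=1-\bG$ are of Pareto type: for some $\gamma_1,\gamma_2>0$ and all
$x>0$,
\begin{equation}
\ol{\bF}(tx)/\ol{\bF}(t)\rightarrow x^{-1/\gamma_1}
\quad\text{and}\quad
\ol{\bG}(tx)/\ol{\bG}(t)\rightarrow x^{-1/\gamma_2},
\qquad t\rightarrow\infty. \label{RV}
\end{equation}
We define $\gamma$ by $1/\gamma=1/\gamma_1+1/\gamma_2$.\medskip

\noindent The number $n=n_N$ of recorded pairs is binomial with parameters $N$
and $p:=\bP(\mathbf{X}\leq\mathbf{Y})$. Given $n$, these pairs $(X_i,Y_i)$ are
independent copies of a pair $(X,Y)$ whose law is that of
$(\mathbf{X},\mathbf{Y})$ given $\mathbf{X}\leq\mathbf{Y}$. Thus the df $F$ of
$X$ and the function $C(z):=\bP(X\leq z\leq Y)$ satisfy
\begin{equation}
dF=p^{-1}\ol{\bG}\,d\bF
\quad\text{and}\quad
C=p^{-1}\bF\,\ol{\bG}. \label{model}
\end{equation}
Hence $dF/C=d\bF/\bF$, so that $\bF=e^{-\Lambda}$ with
$\Lambda(z):=\int_z^\infty dF/C$. Here and below, $\int_z^\infty$ is taken
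over the open half-line. Let $F_n$ be the empirical df of the $X_i$ and put
$C_n(z):=n^{-1}\sum_{i=1}^n\mathbf{1}(X_i\leq z\leq Y_i)$. The product-limit
estimator of $\bF$ (Woodroofe, 1985) is
\[
\bF_n:=e^{-\Lambda_n},\qquad
\Lambda_n(z):=\int_z^\infty\frac{dF_n}{C_n}
=\sum_{i:X_i>z}\frac{1}{nC_n(X_i)}.
\]
Let $k=k_n$, where $(k_m)$ is a fixed sequence of integers with
\begin{equation}
1<k_m<m,\qquad k_m\rightarrow\infty,\qquad k_m/m\rightarrow0. \label{K}
\end{equation}
Writing $X_{n-k:n}$ for the $(k+1)$-th largest of the $X_i$, the tail
product-limit process is
\[
\mathbf{D}_n(x):=\sqrt{k}\left(
\frac{\ol{\bF}_n(xX_{n-k:n})}{\ol{\bF}_n(X_{n-k:n})}-x^{-1/\gamma_1}\right),
\qquad x>0.
\]

\noindent Tail estimation in this model began with Gardes and Stupfler (2015).
Benchaira, Meraghni and Necir (2016) introduced $\mathbf{D}_n$ and established
its weighted Gaussian approximation, which is the subject of this paper. Worms
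and Worms (2016) proved the asymptotic normality of a related Hill-type
statistic at a deterministic threshold. Haouas et al.\ (2016) carried the
approximation over to the estimator of Lynden-Bell (1971), relying on the
original proof, and Mancer et al.\ (2022) obtained a semiparametric
analogue.\medskip

\noindent The original proof splits $\mathbf{D}_n$, in stages, into about
twenty terms. Our argument compares $\ol{\bF}_n-\ol{\bF}$ with
\begin{equation}
H_n(z):=p\int_z^\infty\frac{d(F_n-F)}{\ol{\bG}}, \label{H}
\end{equation}
the error of the unbiased estimator of $\ol{\bF}(z)$ that one would use if $p$
and $\bG$ were known. It rests on two observations.

First, $1/\ol{\bG}$ is monotone, and hence is an integral of indicators of
half-lines. So $H_n$ is \emph{exactly} an integral of values of
$\ol{F}_n-\ol{F}$. This identity holds path by path and can be used at the
random threshold itself. The Gaussian limit, with its weight, then follows by
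dominated convergence.

Second, the estimator involves $C_n$ only at the points $X_i$, and
$nC_n(X_i)-1$ is binomial given $X_i$. One expectation therefore bounds the
cost of replacing $C_n$ by $C$, uniformly in $x$.

Several parts of the original proof are then unnecessary: the terms created by
moving the threshold, L\'evy's modulus of continuity, the tail empirical
process of the $Y_i$, the uniform bound on $C/C_n$, and the second-order
condition on $\bG$.\medskip

\noindent From Benchaira et al.\ (2016) we keep the passage through
$\Lambda_n-\Lambda$ and the use of the uniform tail empirical process.
Comparisons with sums of independent variables, at a deterministic threshold,
appear in Gardes and Stupfler (2015) and Worms and Worms (2016). Weighting by
$1/\ol{\bG}$ underlies the estimators of Wang (1989) and Mancer et al.\
(2022). The conditional binomial law of $nC_n(X_i)-1$ is classical; see
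Woodroofe (1985) and Stute (1993).\medskip

\noindent Section \ref{sec2} states the theorem, and Section \ref{sec3}
recovers its application to the tail index. Section \ref{sec4} contains the
proofs. They use two elementary lemmas, which are proved in the Appendix.

\section{\textbf{Main results}}\label{sec2}

\noindent For a df $L$, write $\mathbb{U}_L(t):=\inf\{z:L(z)\geq1-1/t\}$,
$t>1$. The bias of $\mathbf{D}_n$ is governed by the usual second-order
condition on $\bF$: for all $x>0$,
\begin{equation}
\lim_{t\rightarrow\infty}
\frac{\mathbb{U}_{\bF}(tx)/\mathbb{U}_{\bF}(t)-x^{\gamma_1}}{\bA_{\bF}(t)}
=x^{\gamma_1}\frac{x^{\tau_1}-1}{\tau_1}. \label{SO}
\end{equation}
Here $\tau_1<0$, the function $\bA_{\bF}$ is eventually of constant sign, and
$|\bA_{\bF}|$ is regularly varying with index $\tau_1$. We put
\[
\bA_0(t):=\bA_{\bF}\bigl(1/\ol{\bF}(\mathbb{U}_F(t))\bigr)
\quad\text{and}\quad
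h(x):=x^{-1/\gamma_1}\frac{x^{\tau_1/\gamma_1}-1}{\gamma_1\tau_1}.
\]

\begin{theorem}\label{T}
Suppose that \eqref{RV}, \eqref{K} and \eqref{SO} hold, that
$\gamma_1<\gamma_2$, and that $\sqrt{k_m}\bA_0(m/k_m)=O(1)$. Then the samples
and a standard Wiener process $\{\bW(s);\,s\geq0\}$ can be defined on one
probability space so that, for all $0<\xi<1/2-\gamma/\gamma_2$ and $x_0>0$,
\begin{equation}
\sup_{x\geq x_0}x^{(1/2-\xi)/\gamma-1/\gamma_2}
\left|\mathbf{D}_n(x)-\mathbf{\Gamma}(x;\bW)-h(x)\sqrt{k}\bA_0(n/k)\right|
\toP0 \label{main}
\end{equation}
as $N\rightarrow\infty$, where
\begin{align*}
\mathbf{\Gamma}(x;\bW):={}&\frac{\gamma}{\gamma_1}x^{-1/\gamma_1}
\left\{x^{1/\gamma}\bW(x^{-1/\gamma})-\bW(1)\right\}\\
&+\frac{\gamma}{\gamma_1+\gamma_2}x^{-1/\gamma_1}
\int_0^1s^{-\gamma/\gamma_2-1}
\left\{x^{1/\gamma}\bW(x^{-1/\gamma}s)-\bW(s)\right\}ds.
\end{align*}
\end{theorem}

\begin{remark}
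This is Theorem 2.1 of Benchaira et al.\ (2016), with the same weight, the
same ranges of $\xi$ and $x_0$ and the same condition on $k$, but without
their second-order condition on $\bG$. We index $\bW$ by $[0,\infty)$ because
$x^{-1/\gamma}>1$ when $x<1$. An integration by parts gives another form of
the limit:
\begin{equation}
\mathbf{\Gamma}(x;\bW)=\frac{\gamma}{\gamma_1}\int_0^\infty
s^{-\gamma/\gamma_2}\left\{\mathbf{1}(s\leq x^{-1/\gamma})
-x^{-1/\gamma_1}\mathbf{1}(s\leq1)\right\}d\bW(s). \label{Ito}
\end{equation}
\end{remark}

\begin{remark}
As in the original proof, $\bW$ comes from the Skorokhod construction in
Einmahl et al.\ (2006), so the samples form a triangular array. A statement
with a single $\bW$ has to be read in this way. If the samples were the
initial segments of one i.i.d.\ sequence, \eqref{main} would make
$\mathbf{\Gamma}(2;\bW)$ a limit of symmetric statistics. It would then be
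constant by the Hewitt--Savage law, contrary to \eqref{Ito}.
\end{remark}

\begin{corollary}\label{LB}
Theorem \ref{T} remains true when $\bF_n$ is replaced by the Lynden-Bell
estimator $\bF_n^{LB}(z):=\prod_{i:X_i>z}\{1-1/(nC_n(X_i))\}$.
\end{corollary}

\noindent Haouas et al.\ (2016) obtained this conclusion under a second-order
condition on $\bG$ and the additional restriction
$k_m^{1+\gamma_1/(2\gamma)}/m\rightarrow0$.

\section{\textbf{Tail index estimation}}\label{sec3}

\noindent The Hill-type estimator of Benchaira et al.\ (2016) can be written
as
\[
\widehat{\gamma}_1:=\int_1^\infty
\frac{\ol{\bF}_n(xX_{n-k:n})}{\ol{\bF}_n(X_{n-k:n})}\,\frac{dx}{x}.
\]
Their limit law for it follows from Theorem \ref{T}, and so it too holds
without a second-order condition on $\bG$.

\begin{corollary}\label{Hill}
Under the assumptions of Theorem \ref{T}, if
$\sqrt{k_m}\bA_0(m/k_m)\rightarrow\lambda$, then
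\[
\sqrt{k}\,(\widehat{\gamma}_1-\gamma_1)\overset{\mathcal{D}}{\rightarrow}
\mathcal{N}\left(\frac{\lambda}{1-\tau_1},\
\gamma^2\,\frac{(1+\gamma_1/\gamma_2)(1+(\gamma_1/\gamma_2)^2)}
{(1-\gamma_1/\gamma_2)^3}\right).
\]
\end{corollary}

\section{\textbf{Proofs}}\label{sec4}

\noindent We quote three standard facts. None of them involves truncation, and
the original proof uses all three.\medskip

\noindent\textbf{(A)} \emph{Uniform tail empirical process} (Einmahl et al.,
2006, Proposition 3.1 and (3.8)). There is a probability space carrying a
standard Wiener process $\bW$ and, for each integer $n$, independent uniform
$(0,1)$ variables $U_1,\dots,U_n$, such that
$\alpha_n(s):=\sqrt{k}\{k^{-1}\sum_{i=1}^n\mathbf{1}(U_i<ks/n)-s\}$ satisfies
\begin{equation}
\sup_{0<s\leq S}s^{-\eta}|\alpha_n(s)-\bW(s)|\toP0
\qquad\text{for all }0\leq\eta<1/2\text{ and }S>0. \label{approx}
\end{equation}
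Moreover, $\sup_{0<s\leq S}s^{-\eta}|\bW(s)|$ is finite almost
surely.\footnote{The cited construction is for fixed $(\eta,S)$. To cover all
values at once, let $(\eta_j,S_j)\uparrow(1/2,\infty)$. Given $\bW$, draw the
$n$-th sample from its conditional law in the $j_n$-th construction, where
$j_n\rightarrow\infty$ slowly enough.}\medskip

\noindent\textbf{(B)} \emph{Uniform convergence and Potter's bound} (de Haan
and Ferreira, 2006, Theorem B.1.4 and Proposition B.1.9). Let $f$ be regularly
varying with index $q$, and let $x_0>0$. Then $f(tx)/f(t)\rightarrow x^q$
locally uniformly in $x>0$. For each $q'>q$ there is a constant $K$ such that
$f(tx)/f(t)\leq Kx^{q'}$ for all $x\geq x_0$ and all large $t$. In particular,
the convergence is uniform on $[x_0,\infty)$ when $q<0$.\medskip

\noindent\textbf{(C)} \emph{Second-order inequality} (de Haan and Ferreira,
2006, Theorems 2.3.9 and B.2.18). Under \eqref{SO} there is a function
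$A(t)\sim\bA_{\bF}(1/\ol{\bF}(t))$ such that, for each $\epsilon>0$ and all
sufficiently large $t$ and $tx$,
\[
\left|\frac{\ol{\bF}(tx)/\ol{\bF}(t)-x^{-1/\gamma_1}}{A(t)}-h(x)\right|
\leq\epsilon\,x^{(\tau_1-1)/\gamma_1}\max(x^{\epsilon},x^{-\epsilon}).
\]

\subsection{Proof of Theorem \ref{T}}

Start from the space in (A), and draw each $(X_i,Y_i)$ from the conditional
law of $(X,Y)$ given $\ol{F}(X)=U_i$. It suffices to prove \eqref{main} for
these samples, with $n\rightarrow\infty$ deterministic. Indeed, to form a
sample of size $N$, retain each index independently with probability $p$, put
the sample of size $n_N$ at the retained indices, and fill the others with
independent pairs conditioned on $\mathbf{X}>\mathbf{Y}$. Since $n_N\toP\infty$
independently of the array and of $\bW$, convergence in probability carries
over.\medskip

\noindent We may assume $x_0\leq1$. Put
\[
w:=\frac{1/2-\xi}{\gamma}-\frac{1}{\gamma_2},\qquad
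\|f\|:=\sup_{x\geq x_0}x^w|f(x)|,\qquad
T:=X_{n-k:n},\qquad a:=\mathbb{U}_F(n/k).
\]
The condition on $\xi$ says that
\begin{equation}
0<w<\frac{1}{2\gamma}-\frac{1}{\gamma_2}
=\frac{1}{2\gamma_1}-\frac{1}{2\gamma_2}. \label{w}
\end{equation}
By \eqref{model} and Lemma \ref{L1} with $f=\ol{\bG}$,
\begin{equation}
p\ol{F}(t)\sim(\gamma/\gamma_1)\,\ol{\bF}(t)\,\ol{\bG}(t),
\qquad t\rightarrow\infty, \label{tail}
\end{equation}
so $\ol{F}$ is regularly varying with index $-1/\gamma$. We have
$\ol{F}(a)=k/n$, while $\ol{F}(T)$ is a uniform order statistic with mean
$(k+1)/(n+1)$ and variance at most $(k+1)/n^2$. This gives the first of the
limits
\begin{equation}
(n/k)\ol{F}(T)\toP1\quad\text{and}\quad T/a\toP1, \label{thr}
\end{equation}
and the second follows because $\ol{F}$ is monotone with a nonzero index. In
particular $T\toP\infty$, and we may work on the event $\bF(x_0T)>0$.\medskip

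\noindent For any function $f$, write
\[
f^{\ast}(x):=\sqrt{k}\,f(xT)/\ol{\bF}(T),\qquad x\geq x_0.
\]
Steps 1--3 show that $(\ol{\bF}_n-\ol{\bF})^{\ast}$ converges in norm to
\[
Z(x):=\frac{\gamma}{\gamma_1}\int_0^\infty\beta(x\vee y^{\gamma_2})\,dy,
\qquad\text{where }\beta(x):=\bW(x^{-1/\gamma})
\]
and $\vee$ denotes the maximum. Step 4 deduces the theorem.\medskip

\noindent\textbf{Step 1. The leading term.} We show that
\begin{equation}
\|Z\|<\infty\ \text{ a.s.}\quad\text{and}\quad\|H_n^{\ast}-Z\|\toP0.
\label{step1}
\end{equation}
Let $s_n(x):=(n/k)\ol{F}(xT)$. Almost surely, for all $x$,
\[
\beta_n(x):=\alpha_n(s_n(x))=\frac{n}{\sqrt{k}}\,(\ol{F}_n-\ol{F})(xT).
\]
The function $g_n(x):=\ol{\bG}(T)/\ol{\bG}(xT)$ is continuous, nondecreasing
and unbounded. With $v_n(y):=\inf\{x\geq x_0:g_n(x)>y\}$, we therefore have
\[
g_n(u)\mathbf{1}(u>x)=\int_0^\infty\mathbf{1}(u>x\vee v_n(y))\,dy,
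\qquad x\geq x_0.
\]
Integrate this against $dF_n(uT)$ and against $dF(uT)$, and subtract. By
Fubini's theorem we obtain the exact formula
\begin{equation}
H_n^{\ast}(x)=\frac{pk}{n\ol{\bF}(T)\ol{\bG}(T)}
\int_0^\infty\beta_n(x\vee v_n(y))\,dy. \label{exact}
\end{equation}
The factor in front tends to $\gamma/\gamma_1$ in probability, by
\eqref{tail} and \eqref{thr}. It remains to pass to the limit under the
integral sign.

By \eqref{w} we can choose $r>1/\gamma_2$, $\eta<1/2$ and $b$ such that
\[
w+r<b<\eta/\gamma.
\]
By the subsequence criterion for convergence in probability, we may assume
that \eqref{thr} and \eqref{approx}, with this $\eta$ and
$S=2x_0^{-1/\gamma}$, hold almost surely. Fix an outcome for which they hold.
Below, $n$ is large, and $K$ denotes finite constants that may depend on the
outcome but not on $n$, $x$ or $y$.

By (B), $s_n(x)\rightarrow x^{-1/\gamma}$ uniformly on $[x_0,\infty)$, and
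$s_n(x)\leq Kx^{-b/\eta}$ there. By (A) and the uniform continuity of $\bW$ on
$[0,S]$, it follows that on $[x_0,\infty)$
\begin{equation}
\beta_n\rightarrow\beta\ \text{ uniformly},\qquad
|\beta_n(x)|+|\beta(x)|\leq Kx^{-b}. \label{beta}
\end{equation}
Again by (B), $g_n(x)\rightarrow x^{1/\gamma_2}$ and $g_n(x)\leq Kx^r$ for
$x\geq x_0$. Inverting these relations gives, for $y>0$,
\begin{equation}
v_n(y)\rightarrow v(y):=x_0\vee y^{\gamma_2},\qquad
\min\{v_n(y),v(y)\}\geq K^{-1}(1+y)^{1/r}. \label{v}
\end{equation}

Fix $y$. The function $x\mapsto\beta_n(x\vee v_n(y))-\beta(x\vee v(y))$ tends
to zero uniformly on $[x_0,\infty)$, by \eqref{beta}, \eqref{v} and the
uniform continuity of $\beta$. It is also bounded by $Kx^{-b}$ with $b>w$, so
it tends to zero in norm. Since $x^w(x\vee u)^{-b}\leq u^{w-b}$ for all
$x,u>0$, we also have
\begin{equation}
\|\beta_n(\cdot\vee v_n(y))\|+\|\beta(\cdot\vee v(y))\|
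\leq K(1+y)^{-(b-w)/r}. \label{dom}
\end{equation}
This bound is integrable because $b-w>r$. As $x\vee v(y)=x\vee y^{\gamma_2}$
for $x\geq x_0$, dominated convergence in \eqref{exact} proves
\eqref{step1}.\medskip

\noindent\textbf{Step 2. Replacing $C_n$ by $C$.} This replacement changes
$\Lambda_n(z)$ by at most
\[
R_n(z):=\sum_{i:X_i>z}\frac{\varepsilon_i}{nC(X_i)},
\qquad\text{where }\varepsilon_i:=\left|\frac{C(X_i)}{C_n(X_i)}-1\right|.
\]
We show that
\begin{equation}
\|R_n^{\ast}\|\toP0. \label{step2}
\end{equation}
Given $X_i$, the variable
$nC_n(X_i)-1=\sum_{j\neq i}\mathbf{1}(X_j\leq X_i\leq Y_j)$ is binomial with
parameters $n-1$ and $C(X_i)$. Lemma \ref{L2} therefore gives
\begin{equation}
\bE(\varepsilon_i\mid X_i)\leq(nC(X_i))^{-1/2}. \label{eps}
\end{equation}
Suppose that $T\geq a/2$, an event whose probability tends to one. Then
$X_i>xT$ implies $x<2X_i/a$, so
\[
\sup_{x\geq x_0}x^wR_n(xT)\leq
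Q_n:=\sum_{i:X_i>x_0a/2}\left(\frac{2X_i}{a}\right)^w
\frac{\varepsilon_i}{nC(X_i)}.
\]
By \eqref{eps} and the identity $dF/C=d\bF/\bF$,
\[
\bE Q_n\leq\int_{x_0a/2}^\infty
\frac{(2z/a)^w}{\bF(z)\sqrt{nC(z)}}\,d\bF(z)
=O\left(\frac{\ol{\bF}(a)}{\sqrt{nC(a)}}\right).
\]
The last estimate is Lemma \ref{L1} for $f(z)=z^wC(z)^{-1/2}/\bF(z)$, whose
index $w+1/(2\gamma_2)$ is less than $1/\gamma_1$ by \eqref{w}. Since
$\ol{\bF}(T)/\ol{\bF}(a)\toP1$ and $k/n=\ol{F}(a)$, Markov's inequality yields
\[
\|R_n^{\ast}\|=O_{\bP}\bigl(\{\ol{F}(a)/C(a)\}^{1/2}\bigr).
\]
By \eqref{model} and \eqref{tail}, $\ol{F}(a)/C(a)=O(\ol{\bF}(a))\rightarrow0$.
This proves \eqref{step2}.\medskip

\noindent\textbf{Step 3. From $H_n$ to $\bF_n$.} Let
$\Delta_n:=\Lambda_n-\Lambda$. By \eqref{model}, \eqref{H} and an integration
by parts, whenever $\bF(z)>0$,
\[
\int_z^\infty\frac{d(F_n-F)}{C}=-\int_z^\infty\frac{dH_n}{\bF}
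=\frac{H_n(z)}{\bF(z)}+\int_z^\infty H_n\,d\left(\frac{1}{\bF}\right).
\]
The left-hand side is within $R_n(z)$ of $\Delta_n(z)$, and $1/\bF$ has total
variation $\ol{\bF}(z)/\bF(z)$ on $[z,\infty)$. Hence
\[
|\bF(z)\Delta_n(z)-H_n(z)|\leq R_n(z)+\ol{\bF}(z)\sup_{u\geq z}|H_n(u)|.
\]
Since the weight $x^w$ is increasing, Steps 1 and 2 give
\[
\|(\bF\Delta_n)^{\ast}-H_n^{\ast}\|
\leq\|R_n^{\ast}\|+\ol{\bF}(x_0T)\|H_n^{\ast}\|\toP0.
\]
Thus $\|(\bF\Delta_n)^{\ast}-Z\|\toP0$. As $\sqrt{k}/\ol{\bF}(T)\rightarrow
\infty$ and $\bF(x_0T)\toP1$, this also shows that
$\sup_{z\geq x_0T}|\Delta_n(z)|\toP0$. Finally,
\[
\ol{\bF}_n-\ol{\bF}=\bF\,(1-e^{-\Delta_n})
=\bF\Delta_n\,\{1+O(|\Delta_n|)\}
\]
where $|\Delta_n|\leq1$. Therefore $e_n:=(\ol{\bF}_n-\ol{\bF})^{\ast}$
satisfies
\begin{equation}
\|e_n-Z\|\toP0. \label{step3}
\end{equation}

\noindent\textbf{Step 4. Taking the ratio.} Put
$B_n(x):=\sqrt{k}\{\ol{\bF}(xT)/\ol{\bF}(T)-x^{-1/\gamma_1}\}$. Then
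$\ol{\bF}_n(xT)/\ol{\bF}(T)=x^{-1/\gamma_1}+\{e_n(x)+B_n(x)\}/\sqrt{k}$ and
$B_n(1)=0$, so
\begin{equation}
\mathbf{D}_n(x)
=\frac{e_n(x)-x^{-1/\gamma_1}e_n(1)+B_n(x)}{1+e_n(1)/\sqrt{k}}. \label{ratio}
\end{equation}
Since $w<1/\gamma_1$, the functions $x^{-1/\gamma_1}$ and $h$ have finite
norm. By \eqref{thr} and the regular variation of $|A|$, we have
$A(T)/\bA_0(n/k)\toP1$. So (C) and the assumption $\sqrt{k}\bA_0(n/k)=O(1)$
give $\|B_n-h\sqrt{k}\bA_0(n/k)\|\toP0$. By \eqref{step3}, the numerator in
\eqref{ratio} has norm $O_{\bP}(1)$, the denominator tends to one, and
\[
\mathbf{D}_n(x)=Z(x)-x^{-1/\gamma_1}Z(1)+h(x)\sqrt{k}\bA_0(n/k)+o_{\bP}(1)
\]
in norm. To identify the limit, split the integral defining $Z(x)$ at
$y=x^{1/\gamma_2}$ and substitute $y=x^{1/\gamma_2}s^{-\gamma/\gamma_2}$ in
the upper part. This gives
\[
Z(x)=\frac{\gamma}{\gamma_1}x^{1/\gamma_2}\left\{\bW(x^{-1/\gamma})
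+\frac{\gamma}{\gamma_2}\int_0^1s^{-\gamma/\gamma_2-1}
\bW(x^{-1/\gamma}s)\,ds\right\}.
\]
Since $1/\gamma_2=1/\gamma-1/\gamma_1$ and
$\gamma^2/(\gamma_1\gamma_2)=\gamma/(\gamma_1+\gamma_2)$, we conclude that
$Z(x)-x^{-1/\gamma_1}Z(1)=\mathbf{\Gamma}(x;\bW)$. This proves
\eqref{main}.\hfill$\square$

\subsection{Proof of Corollary \ref{LB}}

For numbers in $[0,1]$ we have $|\prod u_i-\prod u_i'|\leq\sum|u_i-u_i'|$ and
$|e^{-u}-(1-u)|\leq u^2/2$. Hence
\[
|\bF_n^{LB}(z)-\bF_n(z)|\leq\sum_{i:X_i>z}\frac{\varepsilon_i'}{nC(X_i)},
\qquad\text{where }\varepsilon_i':=\frac{nC(X_i)}{2(nC_n(X_i))^2}.
\]
By Lemma \ref{L2}, the $\varepsilon_i'$ satisfy \eqref{eps}, so Step 2 applies
to them unchanged. Thus \eqref{step3} holds for $\bF_n^{LB}$, and Step 4
completes the proof.\hfill$\square$

\subsection{Proof of Corollary \ref{Hill}}

We have $\sqrt{k}(\widehat{\gamma}_1-\gamma_1)=\int_1^\infty
\mathbf{D}_n(x)\,dx/x$, and $|\int_1^\infty f(x)\,dx/x|\leq\|f\|/w$. Put
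$\theta:=\gamma/\gamma_2$. Integrating \eqref{main} and using \eqref{Ito}, we
get
\[
\sqrt{k}(\widehat{\gamma}_1-\gamma_1)=\frac{\sqrt{k}\bA_0(n/k)}{1-\tau_1}
-\gamma\int_0^1s^{-\theta}\{1+(1-\theta)\log s\}\,d\bW(s)+o_{\bP}(1).
\]
The integral is centered Gaussian with variance
\[
\frac{1}{1-2\theta}-\frac{2(1-\theta)}{(1-2\theta)^2}
+\frac{2(1-\theta)^2}{(1-2\theta)^3}
=\frac{\theta^2+(1-\theta)^2}{(1-2\theta)^3}.
\]
Substituting $\theta=\gamma_1/(\gamma_1+\gamma_2)$ gives the
result.\hfill$\square$\bigskip

\noindent\textbf{Concluding notes}\medskip

\noindent The proof separates the roles of the hypotheses. The condition
$\gamma_1<\gamma_2$ makes the range \eqref{w} nonempty, and the upper bound in
\eqref{w} is what allows the bound \eqref{dom} to be integrable. The
second-order condition and the restriction on $\sqrt{k}\bA_0(n/k)$ enter only
through the term $B_n$ in Step 4. In particular, \eqref{step3} holds under
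\eqref{RV} with $\gamma_1<\gamma_2$ for every sequence satisfying \eqref{K}.

\section{\textbf{Appendix}}

\noindent The first lemma is a form of Karamata's theorem. The second follows
from the size-bias identity for the binomial law; its second inequality is
needed only for Corollary \ref{LB}.

\begin{lemma}\label{L1}
Assume \eqref{RV}, and let $f$ be regularly varying with index
$q<1/\gamma_1$. Then
\[
\int_t^\infty f\,d\bF\sim\frac{f(t)\ol{\bF}(t)}{1-q\gamma_1},
\qquad t\rightarrow\infty.
\]
\end{lemma}

\begin{proof}
Let $V_t$ have the law of $\mathbf{X}/t$ given $\mathbf{X}>t$. The integral
divided by $f(t)\ol{\bF}(t)$ is the mean of $f(tV_t)/f(t)$. By \eqref{RV} and
(B), this variable converges in law to $V^q$, where $\bP(V>x)=x^{-1/\gamma_1}$
for $x\geq1$. Choose $q\vee0<q'<q''<1/\gamma_1$. For large $t$, (B) gives
$f(tV_t)/f(t)\leq KV_t^{q'}$ and $\bP(V_t>x)\leq Kx^{-q''}$. The variables are
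therefore uniformly integrable, and their means tend to
$\bE V^q=1/(1-q\gamma_1)$.
\end{proof}

\begin{lemma}\label{L2}
If $M$ is binomial with parameters $n-1$ and $c\in(0,1]$, then
\[
\bE\left|\frac{nc}{1+M}-1\right|\leq\frac{1}{\sqrt{nc}}
\quad\text{and}\quad
\bE\,\frac{nc}{2(1+M)^2}\leq\frac{1}{\sqrt{nc}}.
\]
\end{lemma}

\begin{proof}
Let $M'$ be binomial with parameters $n$ and $c$. Then
$nc\,\bP(1+M=j)=j\,\bP(M'=j)$ for $1\leq j\leq n$. So the first expectation
equals
\[
\sum_{j=1}^n\left|1-\frac{j}{nc}\right|\bP(M'=j)
\leq\frac{\sqrt{\operatorname{Var}M'}}{nc}\leq\frac{1}{\sqrt{nc}}.
\]
The second equals $\sum_{j=1}^n\bP(M'=j)/(2j)\leq\bE\{1/(1+M')\}$. The last
mean is at most $1$, and it is at most $1/((n+1)c)$ by the same identity with
$n+1$ in place of $n$. Hence it is at most $1/\sqrt{nc}$.
\end{proof}

\section*{\textbf{References}}
\begingroup
\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

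Benchaira, S., Meraghni, D., Necir, A., 2016. Tail product-limit process for
truncated data with application to extreme value index estimation.
\emph{Extremes} \textbf{19}, 219--251. Cited as in arXiv:1507.01548.

Einmahl, J.H.J., de Haan, L., Li, D., 2006. Weighted approximations of tail
copula processes with application to testing the bivariate extreme value
condition. \emph{Ann. Statist.} \textbf{34}, 1987--2014.

Gardes, L., Stupfler, G., 2015. Estimating extreme quantiles under random
truncation. \emph{TEST} \textbf{24}, 207--227.

de Haan, L., Ferreira, A., 2006. \emph{Extreme Value Theory: An Introduction}.
Springer.

Haouas, N., Necir, A., Meraghni, D., Brahimi, B., 2016. A Lynden-Bell integral
estimator for the tail index of right-truncated data with a random threshold.
arXiv:1611.05147.

Lynden-Bell, D., 1971. A method of allowing for known observational selection
in small samples applied to 3CR quasars. \emph{Monthly Notices Roy. Astronom.
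Soc.} \textbf{155}, 95--118.

Mancer, S., Necir, A., Benchaira, S., 2022. Semiparametric tail-index
estimation for randomly right-truncated heavy-tailed data. \emph{Arab J. Math.
Sci.}, doi:10.1108/AJMS-02-2022-0033.

Stute, W., 1993. Almost sure representations of the product-limit estimator
for truncated data. \emph{Ann. Statist.} \textbf{21}, 146--156.

Wang, M.-C., 1989. A semiparametric model for randomly truncated data.
\emph{J. Amer. Statist. Assoc.} \textbf{84}, 742--748.

Woodroofe, M., 1985. Estimating a distribution function with truncated data.
\emph{Ann. Statist.} \textbf{13}, 163--177.

Worms, J., Worms, R., 2016. A Lynden-Bell integral estimator for extremes of
randomly truncated data. \emph{Statist. Probab. Lett.} \textbf{109}, 106--117.

\endgroup

\end{document}
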